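\documentclass[aps,superscriptaddress,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title{Sharp Index Distribution of the Real Ginibre Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The unstable directions of a randomly coupled discrete-time system are counted by the index $N_R$, the number of eigenvalues of a real non-symmetric $N\times N$ matrix with modulus greater than $R$. For the real Ginibre ensemble and fixed $0<R<1$, we determine the probability of every value of $N_R$ up to a factor $1+o(1)$, uniformly from $0$ to $N$. It is a point probability of an explicit sum of independent Bernoulli variables, multiplied by a universal function given by a Fredholm series. When $N_R/N$ stays away from $0$, $1$ and $1-R^2$, this refines the known rate $N^2\psi_R/2$ into an expansion down to the constant term. All coefficients are explicit except for one universal constant, which is obtained as a limit of the Fredholm series. The proof interprets the generating function of the index as the determinant of a long-range random walk with drift.
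\end{abstract}

\maketitle

Models of ecosystems and neural networks often couple many units through a random matrix without symmetry~\cite{may,scs}. In a network $\mathbf{x}(t+1)=\tanh(R^{-1}\mathbf{J}\mathbf{x}(t))$, the unstable manifold of the origin has dimension $N_R$, the number of eigenvalues of $\mathbf{J}$ with modulus greater than $R$. Since couplings are real numbers, the basic model for $\mathbf{J}$ is the real Ginibre ensemble of $N\times N$ matrices with independent centered real Gaussian entries of variance $1/N$. Throughout, $0<R<1$ is fixed. How likely is each value of the index $N_R$?

Allez, Touboul and Wainrib~\cite{atw} answered this question at leading logarithmic order, starting from the large deviation principles for the spectral measure~\cite{ph,bz}. With $q=1-p$, they found
\begin{equation}\label{eq:atw}
\ln\P(N_R=pN)\sim-\frac{\beta}{2}N^2\psi_R(p),\qquad
\psi_R(p)=\Big|\frac{q^2}{2}\ln\frac{q}{R^2}-\frac{3q^2}{4}+qR^2-\frac{R^4}{4}\Big|,
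\end{equation}
where $\beta=1$ for real entries and $\beta=2$ for complex entries.

The complex case is now well understood, because there the index is a sum of independent Bernoulli variables~\cite{kostlan}. Its fluctuations are of order $N^{1/4}$, rather than the $N^{1/3}$ suggested by~\eqref{eq:atw}, and the successive deviation regimes were studied in~\cite{jlm,shirai,lacroix,fl,ch1}. Charlier~\cite{ch2} expanded gap probabilities down to the constant term, and Kopelevitch~\cite{kop} did the same for $\P(N_R=\lfloor pN\rfloor)$ with $p>1-R^2$. The real ensemble is not rotation invariant and has two interacting species of eigenvalues. The distribution of its index was raised as an open problem in~\cite{abes}. Byun and Lee~\cite{bl} recently obtained, for even $N$, the leading order of each cumulant and a central limit theorem. These results do not determine individual probabilities, and we know of no published refinement of~\eqref{eq:atw} for $\beta=1$.

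Here we compute all these probabilities with relative error $o(1)$. Set
\[
r=R\sqrt N,\qquad \pi_m=e^{-r^2}\frac{r^{2m}}{m!},\qquad \lambda_m=\sum_{i>m}\pi_i,\qquad\bar\lambda_m=1-\lambda_m,
\]
so that $\lambda_{-1}=1$. For $\sigma\in\{0,1\}$, let $S_\sigma$ be a sum of independent Bernoulli variables with parameters $\lambda_m$, where $0\le m\le N-2$ and $m\equiv\sigma$. All congruences are modulo $2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$, $M=\bar\Phi/\phi$ and $\chi(x)=xM(x)$. For $v\in L^1(\R)$, define the Fredholm series
\[
\mathcal E[v]=\sum_{n\ge0}\frac{1}{2^nn!}\int_{\R^n}\det[K(x_i-x_j)]_{i,j=1}^n\prod_{i=1}^n v(x_i)\,dx_i,\qquad K(x)=\sgn(x)\,e^{x^2/8}\,\bar\Phi(|x|/2),
\]
with $K(0)=0$. It converges by Hadamard's inequality. Since $K$ is odd, $\mathcal E[-v]=\mathcal E[v]\ge1$ for real $v$. Finally, define an even, positive and continuous function $\Omega$ by
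\[
\Omega(\xi(t))=\frac{\mathcal E[v_t]}{2\cosh(t/4)},\qquad
v_t=\frac{(e^t-1)\phi}{\Phi+e^t\bar\Phi},\qquad
\xi(t)=\int_\R\frac{(e^t-1)\Phi\bar\Phi}{\Phi+e^t\bar\Phi}\,dx .
\]
The map $t\mapsto\xi(t)$ is an odd increasing bijection of $\R$, and $\Omega$ depends on neither $N$ nor $R$.

\begin{theorem}\label{th:1}
For the real Ginibre ensemble and fixed $0<R<1$, as $N\to\infty$, uniformly in $0\le k\le N$,
\begin{equation}\label{eq:main}
\P(N_R=N-k)=(1+o(1))\;\Omega\Big(\frac{k-r^2}{r}\Big)\;\P\big(S_{k\bmod 2}=\lfloor k/2\rfloor\big).
\end{equation}
Moreover, with $\gamma_0=-\frac1{2\pi}\int_0^\infty\ln\chi(x)\,dx$, the limit $\kappa=\lim_{\xi\to\infty}e^{\gamma_0\xi}\,\Omega(\xi)$ exists in $(0,\infty)$.
\end{theorem}

In the central regime $k-r^2=O(N^{1/4})$, formula~\eqref{eq:main} is a local Gaussian limit theorem. Indeed $\Omega(0)=1/2$, and $S_\sigma$ has mean $r^2/2+O(1)$ and variance asymptotic to $r/(2\sqrt\pi)$. The resulting variance $2r/\sqrt\pi$ agrees with~\cite{bl}. The large deviation regime involves two more numerical constants,
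\[
\gamma_1=\int_0^\infty\ln\big(\Phi(x)\chi(x)\big)\,dx,\qquad
\gamma_2=\lim_{X\to\infty}\Big[\int_{-\infty}^X\frac{x^2-1}{6M(x)}\,dx-\frac{X^4}{24}+\frac{\ln X}{2}\Big].
\]

\begin{theorem}\label{th:2}
In the same setting, let $p$ range over a compact subset of $(0,1)\setminus\{1-R^2\}$, with $pN$ an integer. Put $q=1-p$, $\Delta=|q-R^2|$ and $\varrho=\min(q/R^2,R^2/q)$. Then, uniformly in $p$,
\begin{align*}
\ln\P(N_R=pN)={}&-\frac{\psi_R(p)}{2}N^2-\frac{\Delta}{4}N\ln N+\frac14\Big(\Delta-\Delta\ln\frac{2\pi\Delta^2}{R^2}-q\ln\varrho\Big)N+\Big(\frac{\gamma_1R}{2}-\frac{\gamma_0\Delta}{R}\Big)\sqrt N\\
&+\frac{R^2}{2\Delta}-\frac{\ln\varrho}{24}-\sum_{i\ge1}\ln(1-\varrho^{2i})\pm\Big(\frac{\gamma_2}{2}+\frac{\ln2\pi}{8}\Big)+\ln\kappa+o(1),
\end{align*}
where $\pm$ is the sign of $q-R^2$.
\end{theorem}

There is no term in $\ln N$, and no dependence on the parity of $N$ or of $pN$.

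We now turn to the proofs. We first write the generating function as the determinant of a diagonal matrix plus a weighted Toeplitz matrix. The Toeplitz symbol has a jump and varies with $N$, so we cannot use the usual Fisher--Hartwig asymptotics. Instead we identify the determinant with that of a Markov generator and estimate it, one row at a time, through hitting probabilities. The last step is to extract coefficients.

Below, $N$ is large and the positive constants $c,C$ may depend on $R$. The local limit theorem gives $\lambda_m\to\bar\Phi(x)$ and $r\pi_m\to\phi(x)$ when $(m-r^2)/r\to x$. For $0\le m\le N$ with $|m-r^2|\ge r$, comparison with a geometric series gives
\begin{equation}\label{eq:poisson}
\frac{\min(\lambda_m,\bar\lambda_m)}{\pi_m}=\frac{r^2}{|m-r^2|}\Big(1+O\Big(\frac{r}{|m-r^2|}\Big)\Big).
\end{equation}

Let $\nu=N-N_R$ be the number of eigenvalues inside the disc, and let $Y_0=\lceil\nu/2\rceil$ and $Y_1=\lfloor\nu/2\rfloor$. Put $f_m=1+(s-1)\lambda_m$ and $\Pi_\sigma(s)=\E s^{S_\sigma}$, which is the product of the $f_m$ over $0\le m\le N-2$, $m\equiv\sigma$. With $w=r|1-e^{i\theta}|$ and $I_\sigma=\{0\le m\le N-1:m\equiv\sigma\}$, define
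\[
T_l=\int_0^{2\pi}\frac{\chi(w)}{1-e^{-i\theta}}\,e^{il\theta}\,\frac{d\theta}{2\pi},\qquad
\D_\sigma(s)=\det\big[f_m\delta_{mm'}+(s-1)\pi_mT_{(m-m')/2}\big]_{m,m'\in I_\sigma}.
\]

\begin{lemma}\label{lem:det}
If $N-1\notin I_\sigma$, then $\E s^{Y_\sigma}=\D_\sigma(s)$. If $N-1\in I_\sigma$, the same holds after $T_l$ is replaced in the last column by $\sum_{i\ge0}\tau_iT_{l-i}$, where $\tau_i=\prod_{j=1}^i\frac{r^2}{N-1+2j}$.
\end{lemma}

For even $N$ and $\sigma=0$, the computation below is that of~\cite[Proposition 3.1]{bl}, in the skew-orthogonal basis of~\cite{fn}. We need all four combinations of parities. Rounding $\nu/2$ removes a rank-one term.

\begin{proof}
Multiply the matrix by $\sqrt N$. Let $\varphi(z)=\zeta$ for $|z|<r$ and $\varphi(z)=1$ otherwise, and write $\tilde P(z)=P(z)e^{-z^2/2}$. Sinclair's formula~\cite{sinclair} states that, up to a factor independent of $\zeta$, $\E\zeta^\nu$ is the Pfaffian of the form
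\[
\langle P,Q\rangle=\iint_{\R^2}\varphi(x)\varphi(y)\tilde P(x)\tilde Q(y)\sgn(y-x)\,dx\,dy
+2i\int_\C\varphi(z)^2\tilde P(z)\tilde Q(\bar z)\sgn(y)\erfc(\sqrt2|y|)\,d^2z
\]
on polynomials of degree less than $N$. Here $y=\operatorname{Im}z$ in the second integral. For odd $N$, the matrix is bordered by the functional $P\mapsto\int_\R\varphi\tilde P$. The form only pairs opposite parities and the border vanishes on odd polynomials, so the Pfaffian is a determinant.

Put $Q^\sharp=zQ-Q'$, so that $Q^\sharp e^{-z^2/2}=-\tilde Q'$. We allow $Q$ to be a polynomial or the entire function $Q_*=\sum_{i\ge0}\tau_ir^{-2i}z^{N-1+2i}$. The latter satisfies $Q_*^\sharp=-(N-1)z^{N-2}$ and $0<\tilde Q_*(+\infty)<\infty$. Integrate by parts in $\langle P,Q^\sharp\rangle$, using
\[
\partial_{\bar z}\big[\sgn(y)\erfc(\sqrt2|y|)\big]=i\delta(y)-i\sqrt{2/\pi}\,e^{-2y^2}.
\]
The Dirac mass cancels the term $2\int_\R\varphi^2\tilde P\tilde Q$ produced by the first integral. What remains is
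\begin{equation}\label{eq:ibp}
\langle P,Q^\sharp\rangle=2\sqrt{2\pi}\,[P,Q]+
\begin{cases}
-2\zeta(\zeta-1)\tilde Q(r)\int_{-r}^r\tilde P-2\tilde Q(+\infty)\int_\R\varphi\tilde P,&P,Q\text{ even},\\[2pt]
4(\zeta-1)\tilde Q(r)\int_r^\infty\tilde P,&P,Q\text{ odd},
\end{cases}
\end{equation}
where
\[
[P,Q]=\frac1\pi\int_\C\varphi^2P(z)Q(\bar z)e^{-|z|^2}d^2z+(\zeta^2-1)e^{-r^2}\int_0^{2\pi}\frac{\chi(2r|\sin\theta|)}{1-e^{-2i\theta}}P(re^{i\theta})Q(re^{-i\theta})\frac{d\theta}{2\pi}.
\]
Take $P=z^m$ and $Q=z^{m'}$ with $m,m'\in I_\sigma$, replacing $Q=z^{N-1}$ by $Q_*$. After conjugation by $\operatorname{diag}(r^m)$, the matrix $[P,Q]$ is that of the lemma at $s=\zeta^2$. Call its determinant $\D^*_\sigma(\zeta^2)$. We claim that, for some polynomial $\mathcal R$,
\begin{equation}\label{eq:rankone}
\E\zeta^\nu=\D^*_\sigma(\zeta^2)+\zeta^{1-\sigma}(\zeta-1)\mathcal R(\zeta^2).
\end{equation}
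Constant factors can be ignored, since $\D^*_\sigma(1)=1$.

If $N$ is even, the $Q^\sharp$ form a basis of the polynomials of parity $1-\sigma$, and the extra term in~\eqref{eq:ibp} has rank one. This gives~\eqref{eq:rankone}. If $N$ is odd and $\sigma=0$, multiply the border column by $2\tilde Q_*(+\infty)$ and add to it the column of $Q_*^\sharp$, which is a combination of the other columns. The same argument then applies.

If $N$ is odd and $\sigma=1$, use the $Q^\sharp$ and the constant $1$ as columns, and the border as the last row. Its entries are $-2(\zeta-1)\tilde Q(r)$ and, in the corner, $\sqrt{2\pi}+(\zeta-1)\int_{-r}^re^{-x^2/2}dx$. Add $2\int_r^\infty\tilde P$ times this row to the row of $P$. This removes the extra term in~\eqref{eq:ibp}. It also makes the last entry of the row even in $\zeta$, since the odd part of $\langle P,1\rangle$ is $-2\zeta\int_r^\infty\tilde P\int_{-r}^re^{-x^2/2}dx$. Expanding along the last row gives~\eqref{eq:rankone}.

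Finally, $\E\zeta^{2Y_\sigma}$ is obtained from $\E\zeta^\nu$ by multiplying its odd part by $\zeta^{1-2\sigma}$. This operation annihilates the last term of~\eqref{eq:rankone}.
\end{proof}

For $\operatorname{Re}z>0$ we have $M(z)=\int_\R\phi(y)(z-iy)^{-1}dy$. If $|y|=2r\sinh(u/2)$, then
\begin{equation}\label{eq:kernel}
\frac{y^2}{y^2+w^2}=\tanh(u/2)\sum_{l\in\Z}e^{-|l|u}e^{il\theta}.
\end{equation}
These two formulas give
\[
T_l=\sgn(l+\tfrac12)\int_\R\frac{e^{-|l+1/2|u}}{2\cosh(u/2)}\,\phi(y)\,dy .
\]
Hence $|T_l|\le\frac12$, $T_0\to\frac12$, and $T_l\to K(x)$ when $2l/r\to x\ne0$. Let $T=(T_{i-j})$, and let $V$ be a finitely supported diagonal matrix. Expansion in principal minors and Hadamard's inequality show that
\begin{equation}\label{eq:scaling}
\det(1+VT)\to e^{\frac14\int v}\,\mathcal E[v]\qquad\text{if } x\mapsto rV_{\lfloor rx/2\rfloor}\text{ converges to }v\text{ in }L^1(\R).
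\end{equation}
The exponential factor comes from the diagonal entries $T_0$. This handles bounded $\ln s$. Large deviations require $|\ln s|$ of order $N$, and for this we introduce a random walk.

The function $1/M$ has positive real part on the right half-plane, is continuous up to its boundary, and equals $z+1/z+O(z^{-3})$ as $z\to+\infty$. Its Nevanlinna representation is therefore
\[
\frac1{M(z)}=z+\int_\R\frac{\mu(y)\,dy}{z-iy},\qquad\mu(y)=\frac{\phi(y)}{|M(iy)|^2}.
\]
Here $\mu$ is a probability density, the weight of Askey and Wimp~\cite{aw}. It is even, smooth and positive, with $\mu(y)\le C(1+y^2)\phi(y)$ and $\mu(0)M(0)=1/\pi$. By~\eqref{eq:kernel},
\begin{equation}\label{eq:symbol}
\ell(\theta):=\frac{|1-e^{i\theta}|^2}{\chi(w)}=|1-e^{i\theta}|^2+\sum_{l\in\Z}J_l(1-e^{il\theta}),\qquad
J_l=\frac2r\int_0^\infty e^{-|l|u}\sinh\frac u2\;\mu\Big(2r\sinh\frac u2\Big)du .
\end{equation}
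The $J_l$ decrease in $|l|$, sum to $r^{-2}$, and satisfy $J_l\asymp r^{-1}(r+|l|)^{-2}$.

Add a cemetery $\dagger$ to $\Z$ and take $0<\delta\le r^{-3}$. We always send $\delta$ to $0$ at fixed $N$, so it may be assumed as small as needed. Put $\Lambda=r^{-2}+\delta$ and $Jh(j)=\sum_lJ_lh(j+l)+\delta h(\dagger)$. Given rates $(a_j,b_j,d_j)$, let
\[
Lh(j)=a_j[h(j)-h(j+1)]+b_j[h(j)-h(j-1)]+d_j[\Lambda h(j)-Jh(j)].
\]
For nonnegative rates, $-L$ generates a walk that steps right, steps left, or makes a \emph{long jump}, possibly to $\dagger$. A site is \emph{free} if its rates are $(1,1,1)$ and \emph{frozen} if they are $(1,0,0)$. All but finitely many sites will be free, and $L_0$ denotes the operator with all sites free. On bounded functions vanishing at $\dagger$, the operator $LL_0^{-1}$ differs from the identity in finitely many rows. We set $F=\det(LL_0^{-1})$. Since $L_0$ has symbol $\ell+\delta$,
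\begin{equation}\label{eq:F}
\lim_{\delta\to0}F=\det\big(aT+bT^{\mathsf T}+d(1-T-T^{\mathsf T})\big).
\end{equation}
We denote this limit by $F$ as well.

The determinant $F$ is linear in each triple $(a_j,b_j,d_j)$. When all rates are positive, $L$ is strictly diagonally dominant, so $F\ne0$ and, by continuity, $F>0$. Thus \emph{$F$ is a multilinear form with nonnegative coefficients}. This is the positivity behind the matrix-tree and transfer-current theorems~\cite{bp}.

Suppose that all $a_i>0$, and let $e(i)$ be the probability that the walk from $i$ reaches $\dagger$ before $j$. Column $j$ of $L^{-1}$ is proportional to $1-e$. Therefore, as a function of row $j$ alone,
\begin{equation}\label{eq:row}
F\ \propto\ -Le(j)=a_je(j+1)+b_je(j-1)+d_jJe(j).
\end{equation}

We shall also use two elementary bounds. For $h\ge0$, the estimate on $J_l$ gives
\begin{equation}\label{eq:shift}
Jh(i)\le C(1+|i-j|/r)^2Jh(j).
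\end{equation}
Let $z_0$ be the probability that the free walk reaches a given neighbor before making a long jump. Then $z_0+1/z_0=2+\Lambda$, so $1-z_0\asymp1/r$. If $h\ge0$ is bounded and $L_0h=0$ on $(n,\infty)$, decomposing at the first long jump gives
\begin{equation}\label{eq:harnack}
h(n+1)=z_0h(n)+\sum_{i\ge1}z_0^iJh(n+i)\ \ge\ z_0h(n)+cr\,Jh(n).
\end{equation}

We first study a frozen block in the free walk. Let $D_n$ be the value of $F$ when $n$ consecutive sites are frozen and all others are free. Let $h_I(i)$ be the probability that the free walk from $i$ reaches $\dagger$ before the interval $I$, and put $h_n=h_{[1,n]}(n+1)$.

\begin{lemma}\label{lem:free}
The function $h_I$ is symmetric about the center of $I$ and nondecreasing in the distance to it. For $r\le n,n'\le2N$,
\begin{equation}\label{eq:h}
h_n/h_{n'}\asymp\sqrt{n'/n},\qquad h_{[1,n]}(2n)\ge c\sqrt{rn}\,h_n .
\end{equation}
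For $Cr\le n\le2N$,
\begin{equation}\label{eq:toeplitz}
\ln\frac{D_{n+1}}{D_n}=-\frac{2\gamma_0}{r}-\frac1{4n}+O(r^{1/4}n^{-5/4}).
\end{equation}
\end{lemma}

The series in the proof is a random walk version of the representation of partial autocorrelations due to Inoue and to Bingham, Inoue and Kasahara~\cite{inoue,bik}. Its evaluation by the arcsine series also goes back to Inoue's work. Our task is to make it uniform in $r$.

\begin{proof}
The function $1-h_I$ is the limit of the iterates of $f\mapsto\max(1_I,(1-L_0/4)f)$, started at $1_I$. The kernel $1-L_0/4$ is symmetric and unimodal, so this map preserves symmetry and unimodality. This proves the first assertion.

Start the free walk at $n+1$. Let $\alpha_n$ be the probability that its first visit to $[0,n]$ is at $0$, and let $g_n$ be the expected time it spends at $n+1$ before visiting $[1,n]$. Decomposition at the first visit to $[0,n]$, together with reflection symmetry, gives
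\begin{equation}\label{eq:rec}
h_{n+1}=(1-\alpha_n)h_n,\qquad g_{n+1}=(1-\alpha_n^2)g_n .
\end{equation}
Now freeze $[1,n]$ and apply~\eqref{eq:row} at $j=0$. We have $e(1)=e(n+1)=h_{n+1}/(h_{n+1}+\alpha_n)$. Excursions from $0$ that reach $[1,n]\cup\{\dagger\}$ occur at rate $1/g_n$, and a fraction $h_n$ of them reach $\dagger$ first. Thus
\begin{equation}\label{eq:Dratio}
\frac{D_{n+1}}{D_n}=\frac{g_ne(1)}{h_n+(1-h_n)e(1)}=g_n(1-\alpha_n).
\end{equation}

We use the Wiener--Hopf factorization~\cite{spitzer}. Let $W(z)=\sum_{i\ge0}W_iz^i$ be the outer function with $|W|^{-2}=\ell+\delta$ on the unit circle and $W_0>0$. The Green function of the free walk killed on leaving $[0,\infty)$ is $\sum_{l=0}^{\min(i,j)}W_{i-l}W_{j-l}$. In particular $W_0^2=g_\infty:=\lim g_n\le1$. The ratio $W_i/W_0$ is the probability that the walk from $i$ enters $(-\infty,0]$ at $0$, so these ratios form a renewal sequence.

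The quantities $W_i$, $g_n$ and $\alpha_n$ converge monotonically as $\delta\to0$, and we estimate their limits. We have $1/\ell=rM(w)/|1-e^{i\theta}|$ and $-C\sqrt w\le\ln(M(w)/M(0))\le0$. Also $|1-z|^{1/2}\le C\operatorname{Re}(1-z)^{1/2}$ on the unit disc. The Poisson formula then gives
\begin{equation}\label{eq:W}
W(e^{-u})^2=\frac{rM(0)}{1-e^{-u}}\,e^{-\vartheta(u)},\qquad0\le\vartheta(u)\le C\sqrt{ru}.
\end{equation}

The Green function from $n+1$ to $0$ of the walk killed on $[1,n]$ is $\alpha_ng_n$. Sort the paths by their number of jumps across $[1,n]$, which is odd. This yields
\[
\alpha_ng_n=g_\infty\sum_{l\text{ odd}}(H^l)_{00},\qquad H_{ij}=\beta_{n+1+i+j}\quad(i,j\ge0),
\]
where, by~\eqref{eq:symbol} and~\eqref{eq:W},
\[
\beta_l=\sum_{i,j\ge0}W_iW_jJ_{l+i+j}=\frac1\pi\int_0^\infty e^{-(l-1/2)u-\vartheta(u)}\,\frac{\mu(2r\sinh(u/2))}{\mu(0)}\,du .
\]
The integrand lies between $e^{-lu}(1-C\sqrt{ru})$ and $e^{-(l-Cr)u}$. For $l>Cr$ we obtain
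\[
\frac{1-C\sqrt{r/l}}{\pi l}\le\beta_l\le\frac1{\pi(l-Cr)}.
\]
The Mehler--Fock transform diagonalizes the kernel $\mathcal K(x,y)=1/(\pi(a+x+y))$ on $(0,\infty)$, and gives $\mathcal K^l(0,0)=\frac2a\int_0^\infty t\tanh(\pi t)\cosh^{-l}(\pi t)\,dt$. Summing, for $0\le\gamma\le1$,
\[
\sum_{l\text{ odd}}\gamma^l\,\mathcal K^l(0,0)=\frac{\arcsin\gamma}{\pi a}.
\]
All terms are positive and $\mathcal K$ is decreasing, so we may compare the sums defining $(H^l)_{00}$ with integrals. Take $a=n-Cr$, $\gamma=1$ for the upper bound, and $a=n+1$, $\gamma=1-C\sqrt{r/n}$ for the lower bound. For $n\ge C'r$ this gives
\[
\frac{\alpha_ng_n}{g_\infty}=\frac{1+O((r/n)^{1/4})}{2n}.
\]
Since $g_n\ge g_\infty$, we get $\alpha_n=O(1/n)$, and then $g_n/g_\infty=1+O(1/n)$ by~\eqref{eq:rec}. Substituting back,
\[
\alpha_n=\frac1{2n}+O(r^{1/4}n^{-5/4}),\qquad\ln\frac{g_n}{g_\infty}=\frac1{4n}+O(r^{1/4}n^{-5/4}).
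\]
Moreover,
\[
\ln g_\infty=\int_0^{2\pi}\ln\chi(w)\frac{d\theta}{2\pi}=\frac1{\pi r}\int_0^{2r}\frac{\ln\chi(w)\,dw}{\sqrt{1-w^2/(4r^2)}}=-\frac{2\gamma_0}{r}+O(r^{-3}).
\]
There is no term of order $r^{-2}$, because $\ln\chi(w)=-w^{-2}+O(w^{-4})$ at infinity and $\int_0^1x^{-2}((1-x^2)^{-1/2}-1)\,dx=\int_1^\infty x^{-2}dx$. Now~\eqref{eq:toeplitz} follows from~\eqref{eq:Dratio}.

The first part of~\eqref{eq:h} follows from~\eqref{eq:rec}, using $\alpha_n\le1-z_0\le C/r$ when $n\le C'r$. For the second part, start the walk at $2n$. For $n<i\le2n$, consider the event that it enters $(-\infty,i]$ at $i$ and then reaches $\dagger$ before $[1,i-1]$. These events are disjoint, so $h_{[1,n]}(2n)\ge h_{2n}\sum_{i<n}W_i$. Subadditivity of the renewal function and~\eqref{eq:W} give $\sum_{i<n}W_i\ge(1-e^{-1})W(e^{-1/n})\ge c\sqrt{rn}$.
\end{proof}

We return to $\D_\sigma$. Since $f_m+(s-1)\pi_m=f_{m-1}$, formula~\eqref{eq:F} shows that $\D_\sigma(s)$ is the value of $F$ when the indices $m\in I_\sigma$ label consecutive sites with rates $(f_{m-1},f_m,f_m)$. The identity $\det(1+VT)=\det(1+VT^{\mathsf T})$ allows us to exchange the first two rates. Combined with a reflection of $\Z$, it also allows us to reverse the order of the sites. Fix $m_0\in I_\sigma$ with $|m_0-r^2|\le1$. We use the following two arrangements, in which the walk drifts to the right:
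\begin{equation}\label{eq:cases}
\begin{aligned}
(+)\quad&s\ge1,&&m=m_0+2j,&&\text{rates }(1,b_j(s),b_j(s)),&&b_j(s)=f_m/f_{m-1},&&\D_\sigma(s)=F[s]\textstyle\prod_{I_\sigma}f_{m-1};\\
(-)\quad&0<s\le1,&&m=m_0-2j,&&\text{rates }(1,b_j(s),1),&&b_j(s)=f_{m-1}/f_m,&&\D_\sigma(s)=F[s]\textstyle\prod_{I_\sigma}f_{m}.
\end{aligned}
\end{equation}
Here $F[s]$ is the value of $F$ for the displayed rates. As $|\ln s|\to\infty$, these rates decrease to \emph{extreme rates} $(1,b_j,d_j)$. In case $(+)$ they are $b_j=d_j=\lambda_m/\lambda_{m-1}$, and in case $(-)$ they are $b_j=\bar\lambda_{m-1}/\bar\lambda_m$, $d_j=1$. Let $n_*\asymp r^2$ be the last labeled site. In both cases,~\eqref{eq:poisson} and the local limit theorem give
\begin{equation}\label{eq:profile}
1-b_j\asymp\frac{r+j}{r^2}\quad(0\le j\le n_*),\qquad\frac{d_j}{1-b_j}=\frac{r^2}{2j}\big(1+O(r/j)\big)\quad(r\le j\le n_*).
\end{equation}
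Let $F_n$ be the value of $F$ with extreme rates at the labeled sites $j\le n$ and all other sites free. The next lemma is the main estimate.

\begin{lemma}\label{lem:main}
There is a constant $\kappa\in(0,\infty)$, independent of $R$, of $\sigma$ and of the case, such that $F_n\sim\kappa e^{-2\gamma_0n/r}$ whenever $n\le n_*$ and $n/r\to\infty$. The same holds if site $n$ is frozen.
\end{lemma}

\begin{proof}
Fix $A\ge1$ and make all sites up to $j_0=\lfloor-Ar\rfloor$ free. Constants may depend on $A$ until this cutoff is removed. Take $Cr\le n\le n_*$. Let $F(j,n)$ be the value of $F$ with extreme rates on $(j_0,j]$, frozen sites on $(j,n]$ and free sites elsewhere. We pass from $F(j_0,n)=D_{n-j_0}$ to $F(n,n)$ by unfreezing sites from left to right.

\emph{Unfreezing one site.} Consider the walk of $F(j,n)$. For $i<j$, let $y_i$ be the probability that the walk from $i$ makes a long jump before reaching $i+1$. Put $\eta_j=1$ and $\eta_{i-1}=\eta_ib_i(1-y_{i-1})$ for $i\le j$. For $i<j$, the number $\eta_i$ is $b_j$ times the expected time spent at $i$ by the walk from $j-1$, before it reaches $j$ or makes a long jump. Hence~\eqref{eq:row} becomes
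\begin{equation}\label{eq:step}
\frac{F(j,n)}{F(j-1,n)}=1+\sum_{i\le j}\eta_id_i\,\frac{Je(i)}{e(j+1)}.
\end{equation}
The ratio $\eta_{i-1}/\eta_i$ is at most $b_i\le1$, and equals $z_0$ for $i\le j_0$. By~\eqref{eq:profile}, with $j_+=\max(j,0)$,
\begin{equation}\label{eq:eta}
\eta_i\le e^{-c(j-i)(r+j)/r^2}\quad(0\le i\le j),\qquad\eta_i\le Ce^{-cj_+^2/r^2-c|i|/r}\quad(i<0).
\end{equation}
Together with~\eqref{eq:shift}, this shows that for every $h\ge0$,
\begin{equation}\label{eq:sum}
\sum_{i\le j}\eta_id_iJh(i)\le\frac{Cr^2}{r+j_+}\,Jh(j).
\end{equation}

\emph{The main term.} Let $e_\infty(i)$ be the probability that the walk from $i$ reaches $(j,\infty)\cup\{\dagger\}$ before $j$, and put $\omega_j=\sum_{i\le j}\eta_id_iJe_\infty(i)$. This number does not depend on $n$. We claim that
\begin{equation}\label{eq:omega}
\omega_j=\frac1{4j}\big(1+O(\sqrt{r/j})\big)\qquad(j\ge4r).
\end{equation}
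A first-step decomposition gives $y_i/(1-y_i)=d_i\Lambda+b_iy_{i-1}$. By induction, $y_i\le1-z_0\le C/r$. Iterating $y_i\le\Lambda+b_iy_{i-1}$ from $i/2$ to $i$ then gives $y_i\le C/i$ for $i\ge r$. It follows that $e_\infty(j-l)\le\min(1,\sum_{i=j-l}^{j-1}y_i)\le C\min(1,l/j)$ for $l\ge0$. Since $e_\infty=1$ on $(j,\infty)$, and $J_l$ is symmetric and unimodal with $J_l\asymp r^{-1}(r+|l|)^{-2}$,
\[
r^2Je_\infty(i)=\tfrac12+O\big(\sqrt{r/j}+|i-j|/r\big).
\]
By~\eqref{eq:eta}, we have $\sum_i\eta_i\le Cr^2/j$ and $\sum_i\eta_i(j-i)\le Cr^4/j^2$, and the indices $i<j/2$ are negligible. For $i\ge j/2$, the definition of $\eta$ and~\eqref{eq:profile} give
\[
\eta_id_i=(\eta_i-\eta_{i-1})\frac{r^2}{2i}\big(1+O(r/j)\big).
\]
The increments $\eta_i-\eta_{i-1}$ sum to $1$, and $\sum_i(\eta_i-\eta_{i-1})(j-i)\le Cr^2/j$. Thus $\sum_i\eta_id_i=\frac{r^2}{2j}(1+O(r/j))$, which proves~\eqref{eq:omega}.

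\emph{The error for $n-j>2r$.} Let $\mathsf p(i)$ and $\mathsf h(i)$ be the probabilities that the walk from $i$ first visits $[j,n]\cup\{\dagger\}$ at $j$ and at $\dagger$, respectively. The frozen block carries the walk to $n+1$, so $e=\mathsf h+(1-\mathsf p-\mathsf h)e(n+1)$ and $e(j+1)=e(n+1)$. Therefore
\[
\frac{e}{e(j+1)}=1-\mathsf p+\frac{\mathsf p(n+1)}{\mathsf h(n+1)}\,\mathsf h .
\]
Put $l=\lceil(n-j)/2\rceil$ and $h'=h_{[j,j+l-1]}$. Then $Lh'=0$ on $(n,\infty)$. For $i<j$, the equation $L_0h'(i)=0$ gives
\[
Lh'(i)=(1-d_i)[h'(i)-h'(i+1)]+(d_i-b_i)[h'(i-1)-h'(i)]\ge0,
\]
by monotonicity of $h'$ and because $b_i\le d_i\le1$. Also $h'\ge c\sqrt{rl}\,h_l$ on $(n,\infty)$, by Lemma~\ref{lem:free}. The difference $e_\infty-(1-\mathsf p)$ is nonnegative and at most the probability of visiting $(n,\infty)$ before $[j,n]$. Optional stopping therefore gives
\[
\mathsf h\le h',\qquad0\le e_\infty-(1-\mathsf p)\le\frac{Ch'}{\sqrt{rl}\,h_l}.
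\]
Next, $\mathsf p(n+1)$ is at most the probability that the free walk from $n+1$ enters $(-\infty,n]$ at a point $\le j$. Optional stopping for $h_{[n-l+1,n]}$ bounds this by $C/\sqrt{rl}$. Finally, $\mathsf h(n+1)\ge h_{[j_0,n]}(n+1)\ge c\sqrt{l/n}\,h_l$ by~\eqref{eq:h}. Altogether,
\[
\Big|\frac e{e(j+1)}-e_\infty\Big|\le\frac{C\sqrt{n/r}}{n-j}\,\frac{h'}{h_l}.
\]
The mirror image of~\eqref{eq:harnack} gives $Jh'(j)\le Ch_l/r$. By~\eqref{eq:sum}, the ratio~\eqref{eq:step} thus differs from $1+\omega_j$ by at most
\[
\frac{C\sqrt{nr}}{(n-j)(r+j_+)}.
\]
The sum of these errors over $j_0<j<n-2r$ is $O(\sqrt{r/n}\,\ln(n/r))$.

\emph{The error for $n-j\le2r$.} If $j<n$, then $e(j+1)=e(n)=e(n+1)$. By~\eqref{eq:harnack} and~\eqref{eq:shift}, this is at least $cr^2Je(j)$, so the ratio~\eqref{eq:step} is $1+O(1/n)$. If $j=n$, then $e(n+1)\ge crJe(n)$, and the ratio is $1+O(r/n)$. These sites contribute $O(r/n)$ to $\ln F(n,n)$, and their $\omega_j$ also sum to $O(r/n)$.

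\emph{Conclusion.} We have shown that
\[
\ln F(n,n)=\ln D_{n-j_0}+\sum_{j_0<j\le n}\ln(1+\omega_j)+O((r/n)^{1/4}).
\]
The terms $-1/(4n)$ in~\eqref{eq:toeplitz} and $1/(4j)$ in~\eqref{eq:omega} cancel. Letting $\delta\to0$, we obtain
\[
\ln\frac{e^{2\gamma_0n'/r}F(n',n')}{e^{2\gamma_0n/r}F(n,n)}=O((r/n)^{1/4}),\qquad Cr\le n\le n'\le n_*.
\]
For $n=\lfloor Xr\rfloor$ with $X$ fixed,~\eqref{eq:scaling} gives $F(n,n)\to e^{-\frac14\int v}\mathcal E[v]>0$ in both cases, where $v=1_{[-2A,2X]}/M$. Letting $X\to\infty$, we conclude that $e^{2\gamma_0n/r}F(n,n)$ tends to a limit $\kappa_A\in(0,\infty)$ as $n/r\to\infty$, and that $\kappa_A$ depends only on $A$. The same limit holds for $F(n-1,n)$.

To remove the cutoff, use the nonnegativity of the coefficients of $F$. It gives $F(n,n)\prod_{j\le j_0}b_j\le F_n\le F(n,n)$, where the product runs over labeled sites with their extreme rates. The same bounds hold with site $n$ frozen. Inserting the indices $m$ of the other parity makes the product telescope, so it is at least $\Phi(2A)-o(1)$. Letting $A\to\infty$ proves the lemma.
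\end{proof}

From now on $\kappa$ denotes the constant of Lemma~\ref{lem:main}. We identify it with the limit in Theorem~\ref{th:1} at the end of that proof. Write $o_m=\lambda_m/\bar\lambda_m$ and $\xi=(k-r^2)/r$. Consider sequences $0\le k\le N$ and $s>0$ such that $|\xi|\to\infty$ and, for each fixed $\epsilon>0$,
\begin{equation}\label{eq:tilt}
so_m\to\infty\ \text{ uniformly for }0\le m\le k-\epsilon r,\qquad so_m\to0\ \text{ uniformly for }k+\epsilon r\le m\le N .
\end{equation}
Either range may be empty.

\begin{lemma}\label{lem:sandwich}
For such sequences and for both values of $\sigma$,
\[
\D_{1-\sigma}(s)\sim\kappa e^{-\gamma_0|\xi|}s^\sigma\Pi_\sigma(s)\quad\text{if }\xi\to+\infty,\qquad
\D_\sigma(s)\sim\kappa e^{-\gamma_0|\xi|}\Pi_\sigma(s)\quad\text{if }\xi\to-\infty .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:cases}, it suffices to prove $F[s]\sim\kappa e^{-\gamma_0|\xi|}$. Let $n_1=\lfloor(|\xi|/2-\epsilon)r\rfloor$ and $n_2=\min(\lceil(|\xi|/2+\epsilon)r\rceil,n_*)$. Since $b_j\le b_j(s)\le1$ and $F$ has nonnegative coefficients,
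\begin{equation}\label{eq:sandwich}
F_{n_2}\prod_{j>n_2}b_j(s)\le F[s]\le F_{n_1}\prod_{j\le n_1}\frac{b_j(s)}{b_j}.
\end{equation}
Insert the indices of the other parity and telescope, using $f_m=\bar\lambda_m(1+so_m)=s\lambda_m(1+1/(so_m))$. The product on the right and the inverse of the product on the left, when not empty, are each bounded by $1+1/(so_m)$ for some $m\le k-\epsilon r$, or by $1+so_m$ for some $m\ge k+\epsilon r$. Both products therefore tend to $1$. Apply Lemma~\ref{lem:main} and let $\epsilon\to0$.
\end{proof}

Next we show that the modified column in Lemma~\ref{lem:det} is harmless. Call a polynomial in $s$ a \emph{mixture} if it is a nonnegative combination of products that contain one factor, $f_m$ or $f_{m-1}$, for each $m\in I_\sigma$, except possibly the last. The polynomials $\Pi_\sigma$ are mixtures. So are the $\D_\sigma$, because $F$ has nonnegative coefficients.

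\begin{lemma}\label{lem:column}
We have $\E s^{Y_\sigma}=\D_\sigma(s)-(s-1)\pi_{N-1}\cH(s)$, where $\cH$ is a mixture. Uniformly in $s>0$, we have $\cH(s)\le C\D_\sigma(s)$ and $(1+s)\pi_{N-1}\cH(s)=o(\D_\sigma(s))$.
\end{lemma}

\begin{proof}
We may assume $N-1\in I_\sigma$. List the sites by increasing $m$, let $n$ be the last one, and use the transposed rates $(f_m,f_{m-1},f_m)$. By summation by parts, the modification in Lemma~\ref{lem:det} adds to row $n$ of $L$ the functional
\[
(s-1)\pi_{N-1}\sum_{i\ge1}\tau_i[h(n+i)-h(n+i-1)]=-(s-1)\pi_{N-1}\sum_{i\ge1}(\tau_i-\tau_{i+1})[h(n)-h(n+i)].
\]
Let $\cH_i$ be the determinant with row $n$ replaced by $h(n)-h(n+i)$. This is again a row of a Markov generator, so the positivity argument shows that $\cH_i$ is a mixture. Hence so is $\cH=\sum_{i\ge1}(\tau_i-\tau_{i+1})\cH_i$.

As in~\eqref{eq:row}, $\cH_i/\cH_1=e(n+i)/e(n+1)$. This is at most $iz_0^{-i}$, since $e(n)=0$ and $e(j+1)+e(j-1)\le(2+\Lambda)e(j)$ for $j>n$. As $\tau_i\le R^{2i}$, we get $\cH\le C\cH_1$. Also $\D_\sigma\ge f_{N-1}\cH_1\ge\cH_1/2$. Since $\pi_{N-1}\le e^{-cN}$, only sequences with $s\pi_{N-1}\ge c$ remain to be treated.

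For these, $\D_\sigma\ge f_{N-2}\cH_{-1}\ge(s-1)\pi_{N-1}\cH_{-1}$, so it suffices to show $\cH_1=o(\cH_{-1})$. Transposing back, $1+\cH_1/\cH_{-1}$ is at most the ratio of $F[s]$ with site $n$ free to $F[s]$ with site $n$ frozen. Condition~\eqref{eq:tilt} holds with $k=N$. The numerator obeys the upper bound in~\eqref{eq:sandwich}, and the denominator is at least $F_n$ with site $n$ frozen. By Lemma~\ref{lem:main}, the ratio tends to $1$.
\end{proof}

We can now extract coefficients. We use two classical facts about a sum of independent Bernoulli variables with mean $a$ and variance $v$, both recalled in~\cite{pitman}. Its probability at any integer $l$ is $v^{-1/2}\phi((l-a)/\sqrt v)+O(1/v)$, with an absolute constant. If $a$ is an integer, then $a$ is its mode.

\begin{proof}[Proof of Theorem~\ref{th:1}]
Take any sequence $k=k_N$. Passing to a subsequence, we may assume that $\sigma\equiv k$ is fixed and that $\xi$ converges in $[-\infty,\infty]$. Put $l=\lfloor k/2\rfloor$.

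Tilting a law by $s$ means multiplying its mass at $i$ by $s^i$ and normalizing. It changes the Bernoulli parameter $\lambda_m$ into $p_m=so_m/(1+so_m)$. Choose $s$ so that the tilted mean of $S_\sigma$ is $l$, moving this target inward by $1/2$ if $l$ is an extreme value of $S_\sigma$. Let $\Sigma^2$ be one plus the tilted variance. The mode property and Chebyshev's inequality, or Markov's inequality in the extreme cases, give
\begin{equation}\label{eq:lower}
\P(S_\sigma=l)\ge c\,\Pi_\sigma(s)s^{-l}/\Sigma .
\end{equation}
The $p_m$ are monotone in $m$. Hence all products that occur in mixtures have tilted mean $l+O(1)$ and tilted variance $\Sigma^2+O(1)$. So the coefficients $Q_i$ of any mixture $Q$ satisfy
\begin{equation}\label{eq:llt}
Q_i\le\frac{CQ(s)}{s^i\,\Sigma}\quad\text{for all }i,\qquad Q_i\sim\frac{Q(s)}{s^i\sqrt{2\pi}\,\Sigma}\quad\text{if }i=l+O(1)\text{ and }\Sigma\to\infty .
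\end{equation}

\emph{Suppose first that $\xi\to\xi_0\in\R$.} The mean of $S_\sigma$ tilted by $e^t$ is $r^2/2+r\xi(t)/2+o(r)$. Thus $\ln s\to t_0$ with $\xi(t_0)=\xi_0$, and $\Sigma^2\asymp r$. Note that
\begin{equation}\label{eq:modulus}
|f_m(se^{i\theta})|^2=f_m(s)^2\big(1-2p_m(1-p_m)(1-\cos\theta)\big).
\end{equation}
Locally uniformly in the strip $|\operatorname{Im}t|<\pi$, we have
\[
\frac{\E e^{tY_j}}{\Pi_j(e^t)}\to e^{t/4}\mathcal E[v_t]\quad(j=0,1),\qquad\frac{\Pi_0(e^t)}{\Pi_1(e^t)}\to e^{t/2}.
\]
The first limit follows from~\eqref{eq:scaling} with $V=(e^t-1)\pi_m/f_m$ and $\int v_t=t$. The correction in Lemma~\ref{lem:column} contributes only $O(e^{-cN+Cr})$, by~\eqref{eq:modulus}. The second limit is a Riemann sum for the logarithm.

Let $\mathcal Q_j(z)=\sum_i\P(\nu=2i+j)z^i$. Then $\E z^{Y_0}=\mathcal Q_0+z\mathcal Q_1$ and $\E z^{Y_1}=\mathcal Q_0+\mathcal Q_1$. Solving these equations gives
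\[
\frac{\mathcal Q_\sigma(e^t)}{\Pi_\sigma(e^t)}\to e^{t/4}\mathcal E[v_t]\,\frac{e^{t/2}-1}{e^t-1}=\frac{\mathcal E[v_t]}{2\cosh(t/4)}.
\]
The convergence is locally uniform for $t\ne0$, and also near $0$ by the maximum principle. Now apply Cauchy's formula on the circle $z=se^{i\theta}$. By~\eqref{eq:modulus}, $|\Pi_\sigma(z)|\le\Pi_\sigma(s)e^{-cr\theta^2}$. For $1\le|\theta|\le\pi$, the same bound for mixtures gives $|\mathcal Q_\sigma(z)|\le Ce^{-cr}\Pi_\sigma(s)$. With~\eqref{eq:lower}, we obtain
\begin{equation}\label{eq:central}
\P(\nu=k)/\P(S_\sigma=l)\to\Omega(\xi_0).
\end{equation}

\emph{Suppose now that $|\xi|\to\infty$.} We first check~\eqref{eq:tilt}. By~\eqref{eq:poisson} and the local limit theorem, $o_{m+1}/o_m\le1-c(r+|m-r^2|)/r^2$. Let $m_*$ be the number of $m\in[0,N-1]$ with $so_m\ge1$. Then
\[
\min\big(so_m,1/(so_m)\big)\le C\exp\big(-c|m-m_*|(r+|m_*-r^2|)/r^2\big).
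\]
Computing the tilted mean gives $k=m_*+O(r^2/(r+|m_*-r^2|))$. It follows that $|m_*-r^2|/r\to\infty$ and $m_*=k+o(r)$. Hence~\eqref{eq:tilt} holds for $s$, and for $se^t$ with any fixed real $t$.

Let $\xi\to+\infty$. We claim that
\begin{equation}\label{eq:pair}
\P(\nu\in\{k,k+1\})=\P(Y_{1-\sigma}=l+\sigma)\sim\kappa e^{-\gamma_0|\xi|}\,\P(S_\sigma=l).
\end{equation}
By Lemmas~\ref{lem:sandwich} and~\ref{lem:column}, together with~\eqref{eq:lower} and~\eqref{eq:llt}, we may replace $\E z^{Y_{1-\sigma}}$ by $\D_{1-\sigma}(z)$. If $\Sigma\to\infty$, the claim follows from~\eqref{eq:llt} and Lemma~\ref{lem:sandwich}. If $\Sigma$ stays bounded, the tilted Laplace transforms of $S_\sigma-l$ are bounded on compact sets. Along a subsequence they converge to the transform of a law on $\Z$, which charges $0$ by~\eqref{eq:lower}. By Lemma~\ref{lem:sandwich} at the points $se^t$, the tilted law associated with $z^{-l-\sigma}\D_{1-\sigma}(z)$ has the same limiting transform. The masses at $0$ therefore have the same positive limit, which proves~\eqref{eq:pair}.

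The value $k+1$ is negligible in~\eqref{eq:pair}. Indeed $\P(\nu=k+1)\le\P(Y_\sigma=l+1)$, and the same lemmas and bounds give
\[
\frac{\P(Y_\sigma=l+1)}{e^{-\gamma_0|\xi|}\,\P(S_\sigma=l)}\le\frac{C\,\Pi_{1-\sigma}(s)}{s^\sigma\Pi_\sigma(s)}\le C\prod_{\substack{0\le m\le N-2\\m\not\equiv\sigma}}\frac{f_m}{f_{m-1}}.
\]
The product decreases in $s$ and tends to $s^{-1/2}$ for fixed $s$. Since $s\to\infty$, it tends to $0$.

If $\xi\to-\infty$, the same argument applies to $\P(\nu\in\{k-1,k\})=\P(Y_\sigma=l)$. The value $k-1$ is discarded using $\P(\nu=k-1)\le\P(Y_{1-\sigma}=l+\sigma-1)$. Its relative size is at most $C\prod_{m\equiv\sigma,\,m\le N-2}f_{m-1}/f_m$, which tends to $0$ because $s\to0$. Thus
\begin{equation}\label{eq:tail}
\P(\nu=k)/\P(S_\sigma=l)\sim\kappa e^{-\gamma_0|\xi|}\qquad\text{whenever }|\xi|\to\infty .
\end{equation}

Finally, take any sequence $\xi_i\to\infty$. By~\eqref{eq:central}, we can choose $N_i\to\infty$ and $k_i$ such that $\xi-\xi_i\to0$ and the ratio in~\eqref{eq:tail} is asymptotic to $\Omega(\xi_i)$. Then~\eqref{eq:tail} gives $e^{\gamma_0\xi_i}\Omega(\xi_i)\to\kappa$. With this limit,~\eqref{eq:central} and~\eqref{eq:tail} prove~\eqref{eq:main} along every sequence $k_N$, hence uniformly.
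\end{proof}

It remains to expand the Bernoulli probability. The computation parallels those of Charlier~\cite{ch2} and Kopelevitch~\cite{kop} for the complex ensemble, and the sum over partitions is taken from the latter.

\begin{proof}[Proof of Theorem~\ref{th:2}]
Put $k=qN$, $\sigma\equiv k$ and $X=|\xi|=\Delta\sqrt N/R$. The most likely configuration with $S_\sigma=\lfloor k/2\rfloor$ has its successes at the indices $m\le k-2$. The others are obtained by moving successes to the right, and are indexed by partitions. Since $o_{m+2}/o_m\to\varrho^2$ for $m=k+O(1)$, a fixed partition of $n$ has relative weight $\varrho^{2n}+o(1)$. Each changed index $m$ contributes a factor $(o_m/o_k)^{\pm1}\le e^{-c|m-k|}$ to the weight, so dominated convergence applies. Write $\lambda^+=\lambda$ and $\lambda^-=\bar\lambda$. Dropping factors exponentially close to $1$, we get
\begin{equation}\label{eq:ground}
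\ln\P(S_\sigma=\lfloor k/2\rfloor)=\sum_m\ln\lambda_m^\pm-\sum_{i\ge1}\ln(1-\varrho^{2i})+o(1).
\end{equation}
The first sum runs over $m\equiv k$, with $0\le m\le k-2$ for the upper sign and $k\le m\le N-2$ for the lower sign.

Set $y=(m+\frac12)/r^2$, $x=\pm r(y-1)$, $\mathcal I(y)=y\ln y-y+1$ and $z=\sgn(x)\,r\sqrt{2\mathcal I(y)}$. The continuity-corrected Lugannani--Rice formula~\cite{daniels} for the Poisson law reads
\[
\lambda_m^\pm=\bar\Phi(z)+\phi(z)\big(1/x-1/z+O(r^{-3})\big),
\]
uniformly for $y$ in compact subsets of $(0,\infty)$. Insert $z=x\mp x^2/(6r)+O(x^3/r^2)$ and, for $x>0$, expand $M(z)-1/z$ around $x$. This shows that $\ln\lambda_m^\pm$ is approximated by
\[
G(x)=\ln\bar\Phi(x)\pm\frac{x^2-1}{6rM(x)}+1_{x>0}\Big[\frac{x^2}2\mp\frac{x^3}{6r}-r^2\mathcal I(y)+\frac1{24r^2y}\Big],
\]
with error $O(r^{-2})$ for $x>0$ and $O(r^{-2}(1+x^2)^{-1})$ for $x\le0$. For $x\ge\epsilon r$, Stirling's formula and the series for $\lambda_m^\pm$ give
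\[
\ln\lambda_m^\pm=-r^2\mathcal I(y)-\ln(\sqrt{2\pi}\,x)+\frac1{r^2}\Big[\frac1{24y}-\frac1{2(y-1)}-\frac1{(y-1)^2}\Big]+O_\epsilon(r^{-4}).
\]
This equals $G(x)+O_\epsilon(r^{-4})$, because $\ln\chi(x)=-x^{-2}+O(x^{-4})$ and $(x^2-1)/M(x)=x^3-3/x+O(x^{-3})$. The total error made by using $G$ in~\eqref{eq:ground} is thus $O(\epsilon)+o(1)$ for every $\epsilon$, hence $o(1)$.

The values of $x$ are the midpoints of cells of length $2/r$, the last of which ends at $X\mp1/(2r)$. The Euler--Maclaurin formula gives
\[
\sum_m\ln\lambda_m^\pm=\frac r2\int_{-\infty}^XG\ \mp\frac{G(X)}4-\frac{G'(X)}{48r}+o(1).
\]
We have $G(X)=-r^2\mathcal I(q/R^2)-\ln(\sqrt{2\pi}X)+o(1)$ and $G'(X)/r=\ln\varrho+o(1)$. Since $r^4|\int_1^{q/R^2}\mathcal I|=N^2\psi_R(p)$, the definitions of $\gamma_1$ and $\gamma_2$ give
\[
r\int_{-\infty}^XG=-N^2\psi_R(p)-rX\big(\ln(\sqrt{2\pi}X)-1\big)+\gamma_1r+\frac rX\pm\Big(\gamma_2-\frac{\ln X}2\Big)-\frac{\ln\varrho}{24}+o(1).
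\]
Note that $rX=N\Delta$ and $\pm r^2\mathcal I(q/R^2)=-N(q\ln\varrho+\Delta)$. Substitute into~\eqref{eq:ground} and add $\ln\Omega(\xi)=\ln\kappa-\gamma_0X+o(1)$, as prescribed by Theorem~\ref{th:1}. This is the stated expansion.
\end{proof}

Several questions remain. The constant $\kappa$ is defined through the series $\mathcal E$, and we have not found a closed form for it. We have not quantified the error $o(1)$. The restriction to a fixed $R<1$ is used in the proof, notably in Lemma~\ref{lem:column}. For the network above, the most interesting extension would be to the edge regime $R=1+O(N^{-1/2})$, where the origin loses its stability. Lemma~\ref{lem:det} and the random walk representation are exact for every $R>0$, and offer a starting point for that problem.

\end{document}
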